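\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\KL}{\mathrm{KL}}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\Box$\par\medskip}
\title{Time-space lower bounds for one-way set reconciliation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players $A$ and $C$ hold strings of length $u$ over $[\sigma]$ at Hamming distance at most $k$. Each string is stored as an unsorted read-only list of its non-zero entries, and the list of $A$ has length $n$. After one message from $A$, player $C$ must print her string. Belazzougui reduced this problem to error correction at no asymptotic cost in time or message size, using $\Theta(n)$ words of memory. How far can the memory be reduced?

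For $u\geq n^5$ we prove unconditional tradeoffs between the number $T\geq n$ of reads and the number $S$ of bits of memory. Let $K=\Theta(k\log(u\sigma))$ be the optimal message size. In every bounded-error protocol with messages of at most $n/500$ bits, the receiver needs $TS=\Omega(nK)$. The sender needs $TS=\Omega(n\min\{K,n\})$ for any sketch that does not depend on the order of her list. For $\log n\cdot\log(u\sigma)\leq S\leq K\leq n$, a bounded-error protocol with messages of $O(K)$ bits attains $TS=O(nK)$ on both sides. A protocol that never errs comes within factors polynomial in $\log(u\sigma)$. For $k=o(n)$, an arbitrary sender who never errs, sends $O(K)$ bits and runs in linear time needs $\Omega(K)$ bits of memory. In the same model, errors in an array can be corrected with near-linearly many reads and polylogarithmic memory. So no reduction to that problem preserves time, message size and memory together.
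\end{abstract}

\section{Introduction}
Let player $A$ hold a string $s$ of length $u$ over the alphabet $[\sigma]$, with $n$ non-zero entries. Let player $C$ hold a string $t$ that differs from $s$ in at most $k$ positions. In \emph{one-way set reconciliation}, $A$ sends one message and $C$ has to output $s$. We think of $u$ as much larger than $n$, so the strings are given as lists of key-value pairs, in arbitrary order. A pair takes $w\approx\log(u\sigma)$ bits, and the optimal message size is of order $K=kw$.

We first recall the known solutions. Characteristic polynomials~\cite{MTZ} and BCH syndromes~\cite{DORS} give deterministic protocols with $O(K)$ bits. Invertible Bloom lookup tables~\cite{GM} and their refinements~\cite{BKW,Xu,KPW} reach linear time at the price of a small error probability. Belazzougui~\cite{Bel} gave a Las Vegas reduction to the correction of $k$ errors in arrays of length $\Theta(n)$. It runs in linear time, never errs, and is optimal in time and in message size.

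The reduction builds hash tables of $\Theta(n)$ words, and the other solutions keep a sketch of $\Theta(k)$ words in memory. It is not obvious that this much memory is needed. The players can read their lists again, in any order. Player $A$ can transmit her message piece by piece, and player $C$ can consult it without copying it. For error correction, random access does save memory: Cook and Moshkovitz constructed good codes that can be encoded~\cite{CM24}, and good codes that can be decoded~\cite{CM25}, in almost linear time and subpolynomial space (see also~\cite{FRW}). One might therefore hope to make the reduction optimal in memory too.

We know of no earlier time-space lower bound for reconciliation with random access to the input. The tradeoffs in~\cite{BKW,Xu,KPW} concern the size of the sketch. The protocol of~\cite{Meyer} lets one party work in constant memory, but it is interactive. The closest lower bounds use the method of Borodin and Cook~\cite{BC}. They cover sorting~\cite{Beame}, set operations~\cite{PP} and universal hashing~\cite{MNT}. Bazzi and Mitter~\cite{BM} showed that good codes cannot be encoded in linear time and sublinear space.

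Our results are the following. Here $u\geq n^5$, $T\geq n$ bounds the expected number of reads of a player, and $S\geq w$ bounds the number of bits of his or her memory.
\begin{enumerate}
\item In every bounded-error protocol with messages of $m$ bits, where $m+1\leq nw/(2000\log n)$, the receiver needs $TS=\Omega(n^2K/(n+m))$ (Theorem~\ref{thm:receiver}). For $m\leq n/500$ this is $\Omega(nK)$.
\item If the message does not depend on the order of the sender's list, then she needs $TS=\Omega(n\min\{K,n\})$ (Theorem~\ref{thm:sender}). The sketch may be non-linear, randomized and long. All the one-way protocols above are of this kind.
\item An arbitrary sender who never errs and sends $O(K)$ bits needs $T=\Omega(n\min\{K/S,\log(n/k)\})$ (Theorem~\ref{thm:general}).
\item For bounded error, $m=O(K)$ and $w\log n\leq S\leq\min\{K,n/\log n\}$, the first two bounds are tight up to constant factors (Theorem~\ref{thm:mc}). A protocol that never errs achieves $TS=O(nKw^3)$ and $m=O(Kw^3)$ for $w^3\leq S\leq K$ (Theorem~\ref{thm:lv}). These protocols use shared random bits, and we count only their reads.
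\end{enumerate}

The main difficulty is that there is no fixed function to analyse. The sender chooses what to compute, and the receiver gets for free a message designed to help him. As in~\cite{BC}, we cut a computation into blocks that each read a quarter of the list. If the list is in random order, then a block with a fixed starting state sees a random sample, however it chooses its reads. We show that an observer who lacks a small random part of the list can guess the output of a block at a cost of about $S$ bits, although the block reads many pairs that he lacks. With too few blocks he could compress the missing pairs.

There are two consequences for reductions. Any reduction that prints its tables and has the form used in~\cite{Bel} needs $TS=\Omega(n^2)$, however small $k$ is (Corollary~\ref{cor:tables}). Moreover, once memory is counted, reconciliation is polynomially harder than correcting an array (Corollary~\ref{cor:sep}).

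\section{Preliminaries}

\subsection{Model and Notation}
Logarithms are binary, and $[a]=\{0,\ldots,a-1\}$. An \emph{item} consists of a key in $[u]$ and a non-zero value in $[\sigma]$. There are $U=u(\sigma-1)$ items, and we put $w=\log U$ and $K=kw$. Messages have at most $m$ bits. Unless we say otherwise, $n$ exceeds a suitable constant and
\[
u\geq n^5,\qquad 1\leq k\leq n/5,\qquad m\leq U .
\]
In particular, $n$ independent uniform items have distinct keys with probability at least $0.99$.

The players share a random string $R$. For each value of $R$, a player with $S$ bits of memory is a \emph{branching program}: a directed graph with at most $2^S$ nodes, one of which is the start. Every node other than a sink reads one entry of the player's list and has one outgoing edge per item. Following an edge appends a string, possibly empty, to the output. Player $A$ prints the bits of her message from left to right. Player $C$ prints the items of $s$, once each and in any order. His program may depend arbitrarily on the message and on the length of his list.

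We let $T$ bound the expected number of reads of the player under discussion, on every valid input. We always take $T\geq n$ and $S\geq w$. Computation between reads is free, so the lower bounds apply to a word RAM with read-only input and write-only output.\footnote{A machine that tosses coins as it runs needs $O(\log T)$ more bits for its position in $R$. This is harmless, since the proofs look only at its first $O(T)$ steps and we may assume $T\leq n^2$.} When we bound one player, the other is unrestricted.

A protocol has \emph{bounded error} if it is correct with probability at least $2/3$ on every pair of lists at distance at most $k$. It is \emph{certain} if it is correct on all such pairs for every $R$.

\begin{definition}
A protocol has \emph{order dependence} at most $d$ if, for every $R$ and every $s$, the $n!$ orderings of the sender's list produce at most $2^d$ different messages.
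\end{definition}

For a program on lists of length $N$, the \emph{block} from node $q$ is the computation that starts at $q$ and stops after $\lfloor N/4\rfloor$ reads or at a sink. The block from a sink prints nothing.

\subsection{Tools}
A \emph{guess} is a random experiment that either returns a value or gives up. We identify it with its distribution, which has total mass at most one. We write $\Ent$ for entropy, $h$ for the binary entropy function and $\KL$ for relative entropy.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item If the guess $Q_W$ depends only on $W$, then $\Ent(Z\mid W)\leq\Ex\log(1/Q_W(Z))$.
\item For random variables $(x_i)_{i\in F}$ and $M$, the average of $\Ent((x_i)_{i\in E}\mid M)$ over the $k$-subsets $E$ of $F$ is at least $\frac{k}{|F|}\Ent((x_i)_{i\in F}\mid M)$.
\item For Bernoulli distributions, $\KL(p\|\alpha)\geq\frac{2}{\ln 2}(p-\alpha)^2$.
\item For $0\leq a\leq 1$, we have $1-h(a)\leq(2a-1)^2$.
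\end{enumerate}
\end{lemma}
The first three are the inequalities of Gibbs, Han and Pinsker~\cite{CT}. For the last, $1-h(a)$ is a power series in $(2a-1)^2$ without constant term, whose coefficients are non-negative and sum to one.

The next two results are needed only for the upper bounds. Identify the items with non-zero elements of a field of size $2^{O(w)}$ and characteristic two. For a set $Z$ of items let $\mathrm{syn}_c(Z)=(\sum_{x\in Z}x^i)_{1\leq i\leq 2c}$.

\begin{lemma}[see~\cite{DORS}]\label{lem:bch}
The syndrome $\mathrm{syn}_c$ has $O(cw)$ bits and is additive under symmetric difference. It is non-zero on every set of between $1$ and $2c$ items. Hence it is injective on sets of at most $c$ items.
\end{lemma}

\begin{lemma}[\cite{PR}]\label{lem:sort}
For $\log n\leq S\leq n/\log n$, a read-only list of $O(n)$ entries can be enumerated in sorted order with $O(n^2/S)$ comparisons and $O(S)$ bits of memory.
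\end{lemma}

\section{The lower bounds}
Both bounds rest on one lemma, which we prove first. We then apply it to the sender, where the argument is shorter, and to the receiver.

\subsection{Guessing the output of a block}
Suppose that a block produces some output with probability $p$ on a random ordering of a set $Y$. We know $Y$ except for a random $\gamma$-fraction. Since $p$ may be exponentially small, the output may require particular items, and guessing an unknown item costs $w$ bits. The lemma says that we pay for only $O(\gamma\log(1/p))$ such items, however many the block reads.

\begin{lemma}\label{lem:guess}
Let $P$ be a randomized procedure that adaptively reads at most $N/4$ entries of a list of length $N\geq n/2$ and returns an output. For every multiset $Y'$ of items there is a guess $Q_{Y'}$, depending only on $P$ and $Y'$, with the following property.

Let $Y$ be a set of $N$ items and $Z$ a set of outputs. Suppose that on a uniformly random ordering of $Y$ the output of $P$ lies in $Z$ with probability $p>0$. Obtain $Y'$ from $Y$ by deleting each item independently with probability $\gamma$, where $0<\gamma\leq 1/10$. Then
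\[
\Ex\log\frac{1}{Q_{Y'}(Z)}\leq\lambda\Bigl(\log\frac1p+2\Bigr),\qquad\text{where }\lambda=2(1+\gamma w).
\]
\end{lemma}

\begin{proof}
To \emph{run $P$ on a multiset $V$}, shuffle $V$ and answer each read of a new position with the next element of $V$. Answer repeated reads consistently, and give up if $V$ runs out.

The guess $Q_{Y'}$ keeps each element of $Y'$ with probability $1/2$. It then picks $r\geq0$ with probability $2^{-r-1}$, adds $r$ independent uniform items, and runs $P$ on the result.

For $V\subseteq Y$, let $f(V)$ be the probability that running $P$ on $V$ gives an output in $Z$. With $G=Y\setminus Y'$ we have
\begin{equation}\label{eq:Q}
Q_{Y'}(Z)\geq\frac12\sum_{V\subseteq Y}f(V)\,\kappa(V,G),\qquad
\kappa(V,G)=2^{-(N-|G|)}(2U)^{-|V\cap G|}.
\end{equation}

Let $\mu$ be the distribution that puts each item of $Y$ in $V$ independently with probability $\alpha=(1-\gamma)/2\geq0.45$. Under $\mu$ we have $|V|\geq N/4$ with probability at least $1/2$. Given this event, every new read returns a uniform item of $Y$ among those not yet seen, exactly as on a random ordering of $Y$. So $\Ex_\mu f\geq p/2$. Define $\nu(V)=f(V)\mu(V)/\Ex_\mu f$. Then
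\begin{equation}\label{eq:split}
\Ex_\nu\log\frac1{f(V)}+\KL(\nu\|\mu)=\log\frac1{\Ex_\mu f}\leq\log\frac1p+1,
\end{equation}
and both terms on the left are non-negative.

We now couple $V\sim\nu$ with $G$ so that they rarely meet. We proceed one coordinate at a time, in the manner of Marton~\cite{Marton}. Number the items of $Y$, and let $v_j$ and $g_j$ indicate whether item $j$ lies in $V$ and in $G$. Given the earlier choices, let $p_j=\nu(v_j=1\mid v_1,\ldots,v_{j-1})$, and define $a_j,b_j\in[0,1]$ by
\[
a_j=\min\{1,\,p_j/(1-\gamma)\},\qquad (1-\gamma)a_j+\gamma b_j=p_j .
\]
Set $g_j=1$ with probability $\gamma$, independently of the past. Then set $v_j=1$ with probability $a_j$ if $g_j=0$, and with probability $b_j$ if $g_j=1$. The set $G$ has the required law, and $V$ has law $\nu$. Also, $\Pr[V\mid G]$ is the product of the probabilities with which the $v_j$ were chosen.

Apply Jensen's inequality to (\ref{eq:Q}) for each $G$, with weights $\Pr[V\mid G]$. This gives
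\begin{equation}\label{eq:jensen}
\Ex\log\frac1{Q_{Y'}(Z)}\leq1+\Ex_\nu\log\frac1{f(V)}+\Ex\log\frac{\Pr[V\mid G]}{\kappa(V,G)} .
\end{equation}
The last ratio is a product over the items. Given the past, the logarithm of its $j$th factor has expectation
\[
e_j=(1-\gamma)\bigl(1-h(a_j)\bigr)+\gamma\bigl(b_j(w+1)-h(b_j)\bigr).
\]
Put $\delta_j=(p_j-\alpha)/\alpha$. If $p_j\leq1-\gamma$, then $b_j=0$ and $2a_j-1=\delta_j$, so $e_j\leq\delta_j^2$ by Lemma~\ref{lem:info}(4). Otherwise $\delta_j>1$ and $e_j\leq1+\gamma w$. In both cases $e_j\leq(1+\gamma w)\delta_j^2$.

By Lemma~\ref{lem:info}(3), $\KL(p_j\|\alpha)\geq(2\alpha^2/\ln2)\,\delta_j^2\geq\delta_j^2/2$. Hence $e_j\leq\lambda\,\KL(p_j\|\alpha)$. By the chain rule, the last term of (\ref{eq:jensen}) is at most $\lambda\,\KL(\nu\|\mu)$. By (\ref{eq:split}), the right side of (\ref{eq:jensen}) is therefore at most $1+\lambda(\log(1/p)+1)$.
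\end{proof}

\subsection{Sender bound}
Consider a bounded-error protocol with order dependence at most $d$. Give $A$ a list $X$ of $n$ independent uniform items. Let $G\subseteq[n]$ contain each position independently with probability $\gamma=k/(2n)\leq1/10$. Give $C$ the list $Y'$ of the entries outside $G$. Writing $X_G$ for the entries in $G$, we have
\begin{equation}\label{eq:sent}
\Ent(X_G\mid R,G,Y')=w\,\Ex|G|=K/2 .
\end{equation}
We will use the program of $A$ to guess $X_G$.

\paragraph{Cutting the message.}
Fix $R$ and a set of $n$ items with distinct keys. The messages produced by its orderings have at most $2^d(m+1)^2$ substrings in all. For such a substring $z$ and a node $q$, consider the event that the block from $q$ prints exactly $z$. Call this event \emph{rare} if its probability over a random ordering is less than
\[
\theta=\frac{2^{-S-d}}{24(m+1)^2}.
\]
By the union bound, some rare event occurs with probability at most $1/24$.

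Call $(R,X)$ \emph{good} if the keys are distinct, $A$ stops within $24T$ reads, and no rare event occurs. Given its set of items, $X$ is in uniform order. So $(R,X)$ fails to be good with probability at most $0.01+1/24+1/24<1/10$.

Let $B=\lceil24T/\lfloor n/4\rfloor\rceil=O(T/n)$. For a good pair, the message is the concatenation of the outputs $z_1,\ldots,z_B$ of $B$ consecutive blocks. Let $P$ pick a uniform node of the program and return the output of the block from it. On a random ordering of the items of $X$, it returns each $z_i$ with probability at least $2^{-S}\theta$. Since $G$ is independent of $(R,X)$ and $\log m\leq w\leq S$, Lemma~\ref{lem:guess} gives, for every good pair,
\begin{equation}\label{eq:pieces}
\Ex_G\sum_{i=1}^B\log\frac1{Q_{Y'}(z_i)}=O\bigl(\lambda B(S+d)\bigr),\qquad\lambda=2+K/n .
\end{equation}

\paragraph{Guessing the missing items.}
We define a guess $Q^*$ for $X_G$ from $R$, $G$ and $Y'$. With probability $1/2$ it returns $|G|$ uniform items. Otherwise it draws $B$ independent strings from $Q_{Y'}$ and runs $C$ on $Y'$, with their concatenation as the message. It assigns the printed items that are not in $Y'$ to the positions of $G$ in random order. It gives up if any of these steps is impossible.

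Let $W$ be the event that $(R,X)$ is good, $|G|\leq k$, and $C$ is correct on the true message. On $W$ we have $Q^*(X_G)\geq\frac12n^{-|G|}\prod_iQ_{Y'}(z_i)$. In all cases $Q^*(X_G)\geq\frac12U^{-|G|}$. Therefore
\[
\log\frac1{Q^*(X_G)}\leq1+w|G|-\mathbf 1_W\,|G|(w-\log n)+\mathbf 1_{\rm good}\sum_{i}\log\frac1{Q_{Y'}(z_i)} .
\]
For each fixed $G$ with $|G|\leq k$, the event $W$ has probability at least $1-1/10-1/3>1/2$. By Markov's inequality,
\[
\Ex\bigl[\,|G|\,\mathbf 1_{|G|\leq k}\bigr]=\frac k2\Pr[\mathrm{Bin}(n-1,\gamma)<k]\geq\frac k4 .
\]
As $w-\log n\geq0.8w$, the subtracted term has expectation at least $K/10$. Now Lemma~\ref{lem:info}(1), (\ref{eq:sent}) and (\ref{eq:pieces}) give $K/10\leq1+O(\lambda B(S+d))$. We have proved the following.

\begin{theorem}\label{thm:sender}
Let $u\geq n^5$ and $k\leq n/5$. In every bounded-error protocol with order dependence at most $d$ and messages of at most $U$ bits, the sender satisfies
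\[
T(S+d)=\Omega(n\min\{K,n\}).
\]
\end{theorem}

Taking the sorted list as the message recovers Beame's bound for sorting~\cite{Beame}, for these universes.

The theorem also applies to reductions. In a \emph{table reduction}, player $A$ computes a header of $O(w)$ bits and a sequence of tables, which together determine $s$. Player $C$ builds his own version of each table from his list, the header and the corrected earlier tables. We require only that his versions contain no errors when $t=s$. The reductions of~\cite{Bel} have this form, with the global hash function as the header.

\begin{corollary}\label{cor:tables}
Let $u\geq n^5$. In any table reduction whose output has at most $U$ bits, printing the header and the tables from left to right requires $TS=\Omega(n^2)$.
\end{corollary}
\begin{proof}
Give $C$ the sorted list of $s$. He then reproduces all the tables, so they are determined by $s$, $R$ and the header. Thus the output of $A$ has order dependence $O(w)=O(S)$. It determines $s$, so it is a valid message for $k=\lfloor n/5\rfloor$. Apply Theorem~\ref{thm:sender}.
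\end{proof}

\subsection{Receiver bound}
We now make no assumption on how the message is computed. Consider a bounded-error protocol with $m+1\leq nw/(2000\log n)$. Some limit on $m$ is necessary, since $C$ needs no reads if the message contains the whole list.

Let $X$ again consist of $n$ independent uniform items. Let $M$ be the message, taken to be empty if the keys are not distinct. Let $E$ be a uniform $k$-subset of $[n]$, and let $Y$ consist of the $N=n-k$ entries outside $E$. Player $C$ must print the entries $X_E$, which he cannot read.

Knowing $M$ and all of $Y$ is enough to find $X_E$, so we hide a part of $Y$ as well. Let $G$ contain each position outside $E$ independently with probability
\[
\gamma=\frac{100(m+1)}{nw}\leq\frac1{20\log n}.
\]
Let $Y'$ be the list of entries outside $F=E\cup G$. We bound
\[
\eta=\Ent(X_E\mid R,M,E,G,Y')
\]
from both sides.

\paragraph{The message reveals little.}
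Fix $R$, $F$ and $Y'$. Then $E$ is a uniform $k$-subset of $F$, independent of $X_F$ and $M$. Also $\Ent(X_F\mid M)\geq|F|w-(m+1)$. By Lemma~\ref{lem:info}(2), $\eta\geq K-k(m+1)\,\Ex[1/|F|]$. Since $|G|$ is binomial,
\[
\Ex\frac1{|F|}\leq\Ex\frac1{1+|G|}\leq\frac1{(N+1)\gamma}\leq\frac2{n\gamma}.
\]
By the choice of $\gamma$ we get
\begin{equation}\label{eq:low}
\eta\geq K-K/50 .
\end{equation}

\paragraph{Cutting the output.}
Call $(R,X,E)$ \emph{good} if the keys are distinct and $C$ prints $s$ within $12T$ reads for at least a quarter of the orderings of $Y$. For any fixed valid input, he does so with probability at least $2/3-1/12=7/12$ over $R$. So the triple is good with probability at least
\[
0.99\cdot\frac{7/12-1/4}{3/4}\geq\frac25 .
\]

Fix a good triple. This fixes $M$ and the program of $C$. For a node $q$ and a subset $z$ of the items of $X_E$, consider the event that $z$ is contained in the first $n$ items printed by the block from $q$. Call it \emph{rare} if its probability over the orderings of $Y$ is less than $2^{-S-4}k^{-|z|}$. Some rare event occurs with probability at most
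\[
\frac1{16}\sum_zk^{-|z|}=\frac{(1+1/k)^k}{16}<\frac14 .
\]
Hence there is an ordering on which $C$ succeeds within $12T$ reads and no rare event occurs. Fix the first such ordering. The run on it consists of $B=\lceil12T/\lfloor N/4\rfloor\rceil=O(T/n)$ blocks. Let $z_i$ be the set of items of $X_E$ printed in block $i$. These sets partition the items of $X_E$, and they do not depend on $G$.

Let $P$ pick a uniform node and return the first $n$ items printed by the block from it (all of them if there are fewer). This procedure depends only on $R$ and $M$. Let $Z_i$ be the set of outputs that contain $z_i$. On a random ordering of $Y$, the output of $P$ lies in $Z_i$ with probability at least $2^{-2S-4}k^{-|z_i|}$. By Lemma~\ref{lem:guess},
\begin{equation}\label{eq:rpieces}
\Ex_G\sum_{i=1}^B\log\frac1{Q_{Y'}(Z_i)}\leq\lambda B(2S+6)+\lambda k\log k,
\end{equation}
where $\lambda=2+2\gamma w=O(1+m/n)$.

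\paragraph{Guessing the missing items.}
We define a guess $Q^*$ for $X_E$ from $R$, $M$, $E$ and $Y'$. With probability $1/2$ it returns $k$ uniform items. Otherwise it repeats the following $B$ times, independently: draw a list from $Q_{Y'}$, pick $r\geq0$ with probability $2^{-r-1}$, and collect the items of the list at $r$ independent uniform indices in $[n]$. It then assigns the collected items to the positions of $E$ in random order. It gives up if any of these steps is impossible.

For a good triple,
\[
Q^*(X_E)\geq\frac12\,k^{-k}\prod_{i=1}^B\Bigl(\frac12\,(2n)^{-|z_i|}\,Q_{Y'}(Z_i)\Bigr).
\]
We have $2k\leq n$, $5\log n\leq w$ and $\gamma\log n\leq1/20$. So the cost per missing item is
\[
\log k+\log(2n)+\lambda\log k\leq(4+2\gamma w)\log n\leq0.9w .
\]
With (\ref{eq:rpieces}) this gives $\Ex_G\log(1/Q^*(X_E))\leq1+0.9K+\lambda B(2S+7)$. For every other triple, $\log(1/Q^*(X_E))\leq1+K$. Good triples have probability at least $2/5$, so Lemma~\ref{lem:info}(1) gives
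\[
\eta\leq1+K-K/25+\lambda B(2S+7).
\]
Comparing with (\ref{eq:low}), we find $K/50\leq1+\lambda B(2S+7)$. This proves our main theorem.

\begin{theorem}\label{thm:receiver}
Let $u\geq n^5$ and $k\leq n/5$. In every bounded-error protocol with messages of at most $m$ bits, where $m+1\leq nw/(2000\log n)$, the receiver satisfies
\[
TS=\Omega\Bigl(\frac{n^2K}{n+m}\Bigr).
\]
In particular, $TS=\Omega(nK)$ whenever $m\leq n/500$.
\end{theorem}

The proof uses only that $C$ prints at most $n$ items, including all those he lacks. So the bound also holds if he has to print only the differences, and even if his set is promised to be a subset of the sender's.

\section{Arbitrary senders}
If the message may depend freely on the order of the list, we prove a weaker bound. It still shows that linear time needs $\Omega(k)$ words.

\begin{theorem}\label{thm:general}
Let $u\geq n^5$ and $k\leq n/5$, and let $\rho\geq2$ be an integer. In every certain protocol with messages of at most $\rho K$ bits, the sender satisfies
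\[
T=\Omega\Bigl(n\cdot\min\Bigl\{\frac KS,\ \frac{\log(n/k)}{\log\rho}\Bigr\}\Bigr).
\]
\end{theorem}

The idea is to find $k$ entries that are read only while a small part of the message is printed. It adapts arguments of Ajtai~\cite{Ajtai} and of Bazzi and Mitter~\cite{BM}.

\medskip
\begin{proof}
By averaging, we can fix $R$ so that $A$ makes at most $2T$ reads on at least $U^n/4$ valid lists. Let $X$ be one of them and put $\tau=\lceil4T/n\rceil$. At least $n/2$ positions are read at most $\tau$ times.

Let $B=10\rho\tau$ and $L=\lceil(\rho K+1)/B\rceil$. A read belongs to \emph{phase} $j\in[B]$ if the number of bits printed before it lies in $[jL,(j+1)L)$. Choose a uniform set $J$ of $2\tau$ phases. It contains any given set of at most $\tau$ phases with probability at least $(\tau/B)^\tau=(10\rho)^{-\tau}$.

If $(n/2)(10\rho)^{-\tau}<k$, then $\tau=\Omega(\log(n/k)/\log\rho)$ and we are done. Otherwise $B\leq(10\rho)^\tau\leq n$, and for some $J$ there is a set $E$ of $k$ positions that are read only in phases of $J$. We encode $X$ by:
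\begin{itemize}
\item the positions of $E$, listed in the order of their keys;
\item the entries outside $E$;
\item the index of each phase in $J$ and, if the phase is not empty, the node and the item of its last read, and the fewer than $L$ bits printed by its other reads.
\end{itemize}
A decoder can simulate $A$. He knows the current phase from the number of bits printed so far. Outside $J$ he answers the reads himself, and he passes over each phase in $J$ using its record. He thus obtains the message, and runs $C$ on the entries outside $E$. As the protocol is certain, this yields the missing items, and hence $X$.

Counting the encodings gives $U^n/4\leq n^kU^{n-k}(B\,2^{L+S}U)^{2\tau}$. We have $k\log n\leq K/5$, $2\tau L\leq K/5+1+2\tau$ and $\log B+1\leq w\leq S$. Taking logarithms gives $0.6K-3\leq6\tau S$, so $\tau=\Omega(K/S)$.
\end{proof}

\section{Matching protocols}
We now give upper bounds in the same model. We treat the \emph{array problem} at the same time. There both players hold arrays of $n$ symbols of $\lceil w\rceil$ bits that differ in at most $k$ places, and $C$ must print the array of $A$. This is the task for which~\cite{Bel} uses a code. We view an array as a list of items of $O(w)$ bits with $u=n$, in which entry $p$ has key $p$.

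Let $\Delta$ be the symmetric difference of the two sets of items. It involves at most $k$ keys, each in at most two items. The players use $R$ to permute the keys uniformly at random. They then partition the keys into $b$ \emph{buckets} of size at most $\lceil u/b\rceil$. A given bucket receives $j$ or more keys of $\Delta$ with probability at most
\begin{equation}\label{eq:load}
\binom kj\Bigl(\frac{\lceil u/b\rceil}u\Bigr)^j .
\end{equation}
Player $A$ sends $\mathrm{syn}_c$ of her items in each bucket. Player $C$ \emph{decodes} a bucket by adding his own syndrome and finding the set of at most $c$ items of the bucket that has the resulting syndrome, if there is one. Such partitioning is standard (see for instance~\cite{PBS}).

\begin{theorem}\label{thm:mc}
For $S\geq w\log n$ there is a bounded-error protocol with order dependence $0$ and messages of $O(K)$ bits, in which each player uses $O(S)$ bits and $O(n+nK/S)$ reads. If also $S\leq n/\log n$, then $O(n^2/S)$ reads suffice. For the array problem, $O(n)$ reads and $O(w\log n)$ bits suffice.
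\end{theorem}
\begin{proof}
Take $b=\lceil k/\log n\rceil$, $j=\lceil11\log n\rceil$ and $c=2\min\{k,j\}$. The message has $O(bcw)=O(K)$ bits. The quantity (\ref{eq:load}) is at most $(2e\log n/j)^j\leq n^{-11}$, so with high probability all buckets decode correctly.

One pass over a list computes the syndromes of $\lfloor S/(w\log n)\rfloor$ buckets. After decoding them, $C$ prints their corrected contents with a second pass. This gives the first bound.

For the second, the players enumerate their lists in bucket order by Lemma~\ref{lem:sort}. Player $C$ runs two enumerations, one to compute syndromes and one to print. In an array, the entries of a bucket can be read directly.
\end{proof}

For certainty, $C$ must detect a wrongly decoded bucket without storing $\Delta$. He does so by checking several partitions against each other.

\begin{theorem}\label{thm:lv}
For $S\geq w^3$ there is a certain protocol with order dependence $0$ and messages of $O(Kw^3)$ bits, in which each player uses $O(S)$ bits and $O(n+nKw^3/S)$ expected reads. For the array problem, $O(n\log n)$ expected reads and $O(w^3)$ bits suffice.
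\end{theorem}
\begin{proof}
Let $b=20\cdot2^{32}k$ and $r=2\lceil\log u\rceil$. Fix $r$ partitions into $b$ buckets of size at most $\lceil u/b\rceil$ such that
\begin{equation}\label{eq:exp}
\text{any $z\leq4k$ keys meet at least $\tfrac{15}{16}rz$ buckets in total.}
\end{equation}
To see that these exist, take independent random partitions and place the $z$ keys one at a time. A key lands in an occupied bucket with probability at most $z(u/b)/(u-z)\leq2^{-32}$. So the set violates (\ref{eq:exp}) with probability at most $2^{rz}2^{-2rz}\leq u^{-2z}$, and $\sum_{z\geq1}u^zu^{-2z}<1$. Property (\ref{eq:exp}) survives every permutation of the keys.

Let $c=\Theta(w^2)$ be even. For each of the $rb$ buckets, $A$ sends its syndrome and the sum of its values modulo $\sigma$. This takes $O(Kw^3)$ bits.

\emph{Verification.} Let $\Delta_i$ be the union of the sets decoded in partition $i$. Before printing anything, $C$ checks that all buckets decode and that $|\Delta_1|=\cdots=|\Delta_r|\leq2k$. He then checks that each item of $\Delta_1$ lies in every $\Delta_i$, by decoding its $r$ buckets again.

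If the checks succeed, all the $\Delta_i$ are equal. Then the symmetric difference $Z$ of $\Delta_1$ and $\Delta$ has syndrome zero in every bucket. Suppose $Z$ is not empty. It involves at most $4k$ keys, so by (\ref{eq:exp}) some bucket contains exactly one of them. That bucket holds between $1$ and $c+2\leq2c$ items of $Z$, contrary to Lemma~\ref{lem:bch}. So $\Delta_1=\Delta$, and $C$ prints $s$ as before.

Each player computes $O(rk)$ bucket syndromes in all. On a list they are computed in batches of $\Theta(S/w^3)$ per pass. On an array each costs at most $\lceil n/b\rceil$ reads. This gives the stated bounds when the checks succeed.

\emph{Fallback.} If a check fails, $C$ uses majority decoding in the style of~\cite{SS}. He starts from the estimate $t_0=t$. Given $t_i$, each bucket has a residual sum, namely the sum of $s-t_i$ over its keys modulo $\sigma$. He obtains $t_{i+1}[p]$ by adding to $t_i[p]$ the most frequent of the residual sums of the $r$ buckets of $p$.

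Suppose that $t_i$ is wrong on a set $D$ of $z$ keys, where $1\leq z\leq k$. Then $t_{i+1}$ can be wrong at $p$ only if at least $r/2$ buckets of $p$ contain a key of $D\setminus\{p\}$. Suppose there were a set $D'$ of $\lfloor z/2\rfloor+1$ such keys. Then $D\cup D'$ would have at most $2z$ keys, and more than $rz/4$ of its key-bucket incidences would be in shared buckets. It would meet fewer than $r|D\cup D'|-rz/8$ buckets, contrary to (\ref{eq:exp}). So the number of errors at least halves, and $t_i=s$ for $i=\lfloor\log k\rfloor+1$.

Player $C$ evaluates this string key by key, recomputing the earlier estimates recursively. The recursion has depth $O(w)$ and fan-out $2^{O(w)}$, and each level stores $O(w^2)$ bits. So it takes $O(w^3)$ bits and $2^{O(w^2)}$ reads, with constants independent of $c$. A check fails only if some bucket receives at least $c/2$ keys of $\Delta$. Since $k\lceil u/b\rceil/u\leq1/4$, this has probability at most $rb\,2^{-c}$ by (\ref{eq:load}). With a large enough constant in $c$, the fallback adds $O(1)$ expected reads.
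\end{proof}

Theorems~\ref{thm:receiver} and~\ref{thm:lv} together separate the two problems.

\begin{corollary}\label{cor:sep}
Fix $0<\varepsilon<1$, and let $k=\lfloor n^{1-\varepsilon}\rfloor$ and $w=\Theta(\log n)$. The array problem has a certain protocol with messages of $k\cdot\mathrm{polylog}(n)$ bits and $TS=n\cdot\mathrm{polylog}(n)$ for both players. For $u\geq n^5$, every bounded-error reconciliation protocol with messages of $k\cdot n^{o(1)}$ bits has $TS=\Omega(n^{2-\varepsilon})$ for the receiver.
\end{corollary}
Thus no transformation of array protocols into reconciliation protocols preserves reads, memory and message size all within factors $n^{o(1)}$.

\section{Concluding remarks}
Consider certain protocols with messages of optimal size $O(K)$, for $u\geq n^5$ and $K=o(n)$. By Theorems~\ref{thm:receiver} and~\ref{thm:general}, neither player can run in linear time with $o(k)$ words of memory. Sending $\mathrm{syn}_{2k}$ shows that $O(k)$ words allow linearly many reads. A linear-time table reduction needs $\Omega(n)$ bits, so the $O(n)$ words used in~\cite{Bel} are within a factor $O(w)$ of the best possible for that approach.

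The hypothesis on order dependence cannot simply be dropped from Theorem~\ref{thm:sender}. Suppose that $K\geq n\log n$. Player $A$ can send an $O(\log n)$-bit hash value of every item, in list order. With high probability this lets $C$ arrange his items into an array that differs from her list in at most $k$ places. The array protocol of Theorem~\ref{thm:mc} then finishes the task. The message has $O(K)$ bits, and the sender uses $O(n)$ reads and $O(w\log n)$ bits.

A message of $o(n)$ bits is too short to convey the order in this way. We expect that in this range every sender needs $TS=\Omega(nK)$, but we have not proved it. For unrestricted order dependence, Theorem~\ref{thm:general} gives it only for certain protocols with messages of $O(K)$ bits and $S\geq K/\log(n/k)$. It also remains open whether certainty requires any of the extra factors of $w$ in Theorem~\ref{thm:lv}.

\end{document}
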